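# Oracle Complexity under Interpolation for Smooth Nonconvex Losses with a Convex Risk: A Threshold at Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained stochastic optimization with a convex risk and smooth, possibly nonconvex, sample losses. We assume interpolation, in the sense that the gradient noise vanishes at a minimizer. Stochastic conditional gradient methods are known to beat the generic $\mathcal O(\epsilon^{-2})$ oracle complexity under a weak growth condition, which implies interpolation. We show that interpolation alone improves the exponent $2$ if and only if the dimension $d$ is at most four. For $d\le4$, $\tilde{\mathcal O}(\epsilon^{-53/27})$ stochastic gradients suffice. For $d=5$, every algorithm needs $\epsilon^{-2+o(1)}$ oracle calls, and for $d\ge6$ it needs order $\epsilon^{-2}$, even if it sees loss values and reuses samples. The same construction shows that for $d\geq 6$, under moment-based weak growth with constant $\rho\ge1$, the optimal complexity is $\Theta(\min\{\rho\epsilon^{-1},\epsilon^{-2}\})$.

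## 1 Introduction

We study the problem
$$\min_{x\in\Omega}\ \{f(x):=\mathbb E_\xi[F(x,\xi)]\},\tag{1}$$
where $\Omega\subset\mathbb R^d$ is compact and convex, the risk $f$ is convex, and the losses $F(\cdot,\xi)$ are smooth. With gradient noise of bounded variance, stochastic conditional gradient sliding (SCGS) finds an $\epsilon$-optimal point with $\mathcal O(\epsilon^{-2})$ calls to the Stochastic First-order Oracle (SFO) [2].

Xiao, Balasubramanian and Ghadimi [1] reduced this to $\mathcal O(\epsilon^{-1.5})$, and obtained a zeroth-order analogue, under weak growth conditions modeled on [3]. These conditions bound the squared noise at $x$ by $2\rho L[f(x)-f(x^*)]$, where $L$ is the smoothness constant. The losses in [1] need not be convex. The authors trace their improvement to one consequence of the growth conditions: almost surely, $\nabla F(x^*,\xi)=\nabla f(x^*)$. We call this property *interpolation*.

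Later work improved the upper bound under moment-based weak growth to $\mathcal O(\rho/\epsilon)$, using projections [5]. Woodworth and Srebro [4] proved a lower bound of order $1/\epsilon$ for smooth convex losses, for which $\rho=1$. Lobanov, Dvinskikh and Gasnikov [6] give lower bounds for noise that scales with the optimality gap, in a model that does not require smooth losses. These results leave open whether the growth constant matters once the losses are smooth. In a fixed dimension one might expect that it does not, since an algorithm can search for the points where the noise is small.

We therefore ask: *for smooth losses with a convex risk, does interpolation alone improve the oracle complexity?* Our answers are as follows, under the assumptions of Section 2.

1. For $d\ge6$, under moment-based weak growth with $\rho\geq 1$, every randomized algorithm needs order $\min\{\rho\epsilon^{-1},\epsilon^{-2}\}$ oracle calls. This matches known upper bounds. In particular, the complexity under interpolation alone is $\Theta(\epsilon^{-2})$. For $d=5$, the lower bounds hold up to a factor $\epsilon^{o(1)}$.
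2. For $d\le4$, interpolation alone gives a polynomial improvement. On every known convex $\Omega$, $\tilde{\mathcal O}(\epsilon^{-2+1/27})$ SFO calls suffice.

The lower bounds cover zeroth-order and variance-reduced methods, and allow unlimited linear minimizations and projections. They are not statistical: in a fixed dimension, $\tilde{\mathcal O}(1/\epsilon)$ samples determine an $\epsilon$-optimal point (Proposition 1). To our knowledge, no such threshold in the dimension was known.

## 2 Preliminaries and Assumptions

Norms are Euclidean, $x^*$ is a minimizer of (1), and $f^*=f(x^*)$. A random point $\hat x\in\Omega$ is $\epsilon$-optimal if $\mathbb E f(\hat x)-f^*\le\epsilon$. The notation $\tilde{\mathcal O}$ hides powers of $\log(1/\epsilon)$.

**Assumption 1.** The set $\Omega$ is compact and convex, with diameter at most $D$. The function $f$ is convex on $\Omega$, and $\mathbb E\nabla F(x,\xi)=\nabla f(x)$.

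**Assumption 2.** Almost surely, $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb R^d$.

Assumption 2 is the smoothness hypothesis of the zeroth-order results in [1]. We write $\bar\epsilon=\epsilon/(LD^2)$.

### 2.1 Interpolation and Growth Conditions

**Assumption 3 (Interpolation).** For some minimizer $x^*$, almost surely $\nabla F(x^*,\xi)=\nabla f(x^*)$.

**Assumption 4 (Moment-based Weak Growth [1, 3]).** For all $x\in\Omega$, $\mathbb E\|\nabla F(x,\xi)\|^2\le2\rho L[f(x)-f^*]$.

Assumption 4 implies the variance-based condition of [1], which has the variance on the left side. That condition implies Assumption 3. Assumption 3 allows $\nabla f(x^*)\neq0$, and it is a constrained form of stationary-point interpolation [7].

### 2.2 Oracles in the First-Order and Zeroth-Order Settings

Algorithms know $\Omega$, $L$, $D$, and $\rho$ where relevant. We count only accesses to $F$.

Our upper bound uses the SFO, which takes $x\in\Omega$ and returns $\nabla F(x,\xi)$ for a fresh sample $\xi$.

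Our lower bound allows a stronger *reusable oracle*. It holds an i.i.d. sequence $\xi_1,\xi_2,\dots$. A call specifies any $(x,i)\in\mathbb R^d\times\mathbb N$ and returns $F(x,\xi_i)$ and $\nabla F(x,\xi_i)$.

### 2.3 Motivating Examples

Under Assumptions 1–3, a growth condition is automatic in two familiar cases. If the losses are convex, co-coercivity gives the variance-based condition with $\rho=1$. If $x^*$ minimizes every loss over $\mathbb R^d$, Assumption 4 holds with $\rho=1$. Our question concerns the remaining case, in which a convex risk is an average of nonconvex losses; see [8, 9] for this setting.

Even in that case, few samples are needed.

**Proposition 1.** *Under Assumptions 1–3, with $\bar\epsilon\le1/2$, an $\epsilon$-optimal point can be determined from $\mathcal O(d\,\bar\epsilon^{-1}\log(1/\bar\epsilon))$ sampled losses, if they are known as functions.*

## 3 Complexities under Interpolation

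### 3.1 Lower Bounds in Dimension Five and Above

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $\Omega\subset\mathbb R^d$ be a ball of diameter $D$, let $\rho\ge1$ and $\bar\epsilon\le\epsilon_0$, and put*
$$M=\min\{\rho\,\bar\epsilon^{-1},\ \bar\epsilon^{-2}\}.$$
*Suppose that a randomized algorithm makes at most $N$ calls to the reusable oracle and outputs $\hat x\in\Omega$, where either*

*(a) $d\ge6$ and $N\le cM$, or*

*(b) $d=5$ and $N\le M\exp\big(-C\sqrt{\log(1/\bar\epsilon)}\big)$.*

*Then $\mathbb Ef(\hat x)-f^*\ge2\epsilon$ on some instance that satisfies Assumptions 1–4 and has $f$ convex on $\mathbb R^d$.*

Taking $\rho=1/\bar\epsilon$ gives the lower bounds under interpolation alone. Thus, for $d\geq5$, no algorithm attains the $\mathcal O(\epsilon^{-1.5})$ complexity of [1] with Assumptions 2 and 3 in place of the growth condition.

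Part (a) is tight, by two known results.

- For variance at most $\sigma^2$, SCGS uses $\mathcal O(\sqrt{LD^2/\epsilon}+\sigma^2D^2/\epsilon^2)$ SFO calls [2]. Assumptions 1–3 give $\sigma\le LD$.
- If $\nabla f(x^*)=0$ and the variance is at most $\mathcal L[f(x)-f^*]$, then $\mathcal O(\sqrt{LD^2/\epsilon}+\mathcal LD^2/\epsilon)$ calls suffice [5]. Assumption 4 gives this with $\mathcal L=2\rho L$.

The following heuristic, which the proofs do not use, explains the number five. We place the possible minimizers on a paraboloid and make the noise vanish at all of them. Away from $x^*$, the gradients at these points carry no information, so an algorithm must query off the surface. A cap of width $r$ has depth $r^2$, so the noise in it has size $r^2$, and testing it costs $r^4/\epsilon^2$ calls. There are $r^{-(d-1)}$ caps. The total, $r^{5-d}/\epsilon^2$, improves for small $r$ exactly when $d\le4$.

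The construction combines nested cells in the style of Nemirovski and Yudin [11] with Whitney's idea of a function that varies over its critical set [12]. The change of measure is the standard one from bandit lower bounds [16]. Together with Proposition 1, the theorem separates sample complexity from oracle complexity. Foster et al. [10] found a separation of this kind for making gradients small.

### 3.2 An Improved Method in Dimension Four and Below

Rescale so that $L=D=1$. For $\mu\in(0,1]$, define the Moreau envelope and its gradient by
$$f_\mu(y)=\min_{x\in\Omega}\Big\{f(x)+\frac\mu2\|x-y\|^2\Big\},\qquad g_\mu=\nabla f_\mu .$$
Appendix B gives two subroutines, each using $\tilde{\mathcal O}((\mu\theta)^{-2})$ SFO calls. $\mathrm{Prox}(y,\mu,\theta)$ approximately solves this minimization. $\mathrm{Est}(y,\mu,\theta)$ estimates $g_\mu(y)$ to within $\theta(\|g_\mu(y)\|+\epsilon)$, provided the noise at $y$ is small.

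> **Algorithm 1: Screening and Covering**
>
> **Input:** a small $\epsilon>0$. Set $\tau=\epsilon^{1/162}$ and $(\mu_1,\mu_2,\mu_3)=(\tau^{109},\tau^{129},\tau^{141})$.
>
> **Stopping rule:** if any call $\mathrm{Est}(y,\mu,\theta)$ returns a vector of norm at most $400\epsilon$, stop and output $\mathrm{Prox}(y,\mu,1/2)$.
>
> 1. Take a $\tau^{53}/2$-net of $\Omega$ consisting of $\mathcal O(\tau^{-212})$ points of $\Omega$. At each net point $y$, average $\frac12\|\nabla F(y,\xi)-\nabla F(y,\xi')\|^2$ over $\Theta(\tau^{-106}\log(1/\epsilon))$ independent pairs. Let $Y_0$ be the set of points whose average is at most $\tau^{106}/2$.
> 2. Set $Y_1=\mathrm{Cover}(Y_0,\mu_1,\tau^{20})$.
> 3. Set $Y_2=\{y\in Y_1:\|\mathrm{Est}(y,\mu_2,1/2)\|\le200\tau^{159}\}$.
> 4. Set $Y_3=\mathrm{Cover}(Y_2,\mu_2,\tau^{12})$.
> 5. Call $\mathrm{Est}(y,\mu_3,1/2)$ for each $y\in Y_3$.
>
> **Output:** if the stopping rule never applied, $\mathrm{Prox}(y,\mu_1,1/2)$ for an arbitrary $y\in\Omega$.

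> **Algorithm 2: $\mathrm{Cover}(Y,\mu,\theta)$**
>
> Repeat until all points of $Y$ are marked, for at most $\Theta(\theta^{-3}\log(1/\epsilon))$ rounds:
>
> 1. Pick an unmarked $q\in Y$ uniformly at random. Compute $\hat g_q=\mathrm{Est}(q,\mu,\theta)$ and $n_q=\hat g_q/\|\hat g_q\|$.
> 2. Mark every $y\in Y$ that $q$ *covers*, meaning that $\langle n_q,q-y\rangle+\frac14\|q-y\|^2\le\theta^2$.
>
> **Output:** the set of picked points.

**Theorem 3.** *Let $d\le4$ and $\bar\epsilon\le1/2$, and suppose that Assumptions 1–3 hold. Run Algorithm 1 on the rescaled problem with input $c\bar\epsilon$, for a small absolute constant $c$. It returns an $\epsilon$-optimal point of (1), and its number of SFO calls is at most*
$$\tilde{\mathcal O}\big(\bar\epsilon^{-53/27}\big).$$

The bound depends on neither a growth constant nor $\|\nabla f(x^*)\|$. Making the gradient of the Moreau envelope small is also the aim of [15]. The analysis of Algorithm 2 adapts the packing of points shifted along normals, used by Bronshtein and Ivanov [13]. It also uses random selection with Turán's theorem, as in Cohen, Hazan and Koren [14].

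## 4 Discussions

Theorems 2 and 3 determine the dimensions in which interpolation lowers the exponent, but not the exponents below the threshold. For $d=4$, the exponent lies between $3/2$ and $53/27$; the lower bound is at the end of Appendix A. For $d=5$, a subpolynomial saving is not excluded.

Algorithm 1 serves to locate the threshold and is not meant to be practical. Its constants are large, it needs a net of $\Omega$, and we make no claim about its number of linear minimizations.

---

**SUPPLEMENTARY DOCUMENT**

We take $L=D=1$ throughout. The general case follows from the scaling $F\mapsto LD^2F(\cdot/D,\xi)$, which preserves $\rho$. The letter $C$ denotes absolute constants.

## A Proof of Theorem 2

Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$ and $\Omega=\{\|x\|\le1/2\}$. Let $s(x)=z-\|u\|^2/2$.

Fix a smooth radial function $\chi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$. Using one radial profile for all $d$, we have $\|\nabla\chi\|,\|\nabla^2\chi\|\le H$ for an absolute constant $H\ge1$. For a parameter $\lambda\in(0,1/8]$, put
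$$\delta=\frac1{8H},\qquad\kappa=\frac{\lambda^2}{2H}.$$
Choose $B\ge8$ points $e_1,\dots,e_B\in\mathbb R^{d-1}$ of norm at most $\delta$, at mutual distances greater than $2\lambda$. By a volume comparison, this is possible whenever
$$B\le\lceil(\delta/2\lambda)^k\rceil\quad\text{for some }k\le d-1.\tag{2}$$
We choose $\lambda$, $B$ and a depth $J\ge1$ later.

**The tree.** Nodes are words $v$ over $\{1,\dots,B\}$ of length $|v|\le J$, and leaves have length $J$. The parent of $v$ is $v^-$, and $v\preceq w$ means that $v$ is a prefix of $w$. Set
$$r_v=\lambda^{|v|},\qquad c_\emptyset=0,\qquad c_{vi}=c_v+r_ve_i,\qquad\chi_v(u)=\chi\big((u-c_v)/r_v\big).$$
Let $U_v$ be the closed ball with center $c_v$ and radius $r_v$. The *core* of $v$ is the concentric open ball of half that radius. Since $\delta+\lambda<1/2$, each $U_v$ lies in the core of $v^-$. Balls of the same depth are disjoint.

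For each leaf $w$, let $x_w=(c_w,\|c_w\|^2/2)$. Then $s(x_w)=0$, and $x_w\in\Omega$ because $\|c_w\|\le1/7$.

**Two families of functions.** Let $Q_v(u)=\|u-c_v\|^2+\delta r_v^2$, and define
$$\psi_\emptyset=\lambda^2,\qquad\psi_v=\psi_{v^-}-(1-\lambda^2)r_v^2\chi_v,$$
$$V_\emptyset=Q_\emptyset,\qquad V_v=V_{v^-}+\chi_{v^-}\,(Q_v-Q_{v^-}).$$

**Lemma 4.** *For every node $v$:*

*(a) $\|\nabla^2\psi_v\|\le H$, and $\psi_v$ equals its minimum value $\lambda^2r_v^2$ on the core of $v$.*

*(b) $V_v=Q_v$ on $U_v$, and $I\preceq\nabla^2V_v\preceq3I$. Hence $V_v(u)\ge\delta r_v^2+\frac12\|u-c_v\|^2$.*

*(c) If $w$ is a leaf and $q$ is the longest common prefix of $v$ and $w$, then $\psi_v=\lambda^2r_q^2$ near $c_w$, and $V_v(c_w)\le r_q^2$.*

**Proof.** (a) On the core of $v$, all bumps in $\psi_v$ equal one, and the sum telescopes. The Hessian of each bump vanishes on its core and outside its ball. So at any point at most one of these Hessians is nonzero.

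(b) By induction $V_{v^-}=Q_{v^-}$ on $U_{v^-}$. Thus $V_v=Q_v$ on the core of $v^-$, which contains $U_v$. Put $r=r_{v^-}$. On $U_{v^-}$, the affine function $\ell=Q_v-Q_{v^-}$ satisfies $|\ell|\le3\delta r^2$ and $\|\nabla\ell\|\le2\delta r$. Therefore
$$\|\nabla^2V_v-2I\|=\|\nabla^2(\chi_{v^-}\ell)\|\le7\delta H<1$$
on $U_{v^-}$. Elsewhere $V_v=V_{v^-}$.

(c) The point $c_w$ lies in the core of $q$, and outside $U_{v'}$ for every prefix $v'$ of $v$ longer than $q$. This gives the claim for $\psi_v$. It also shows that $V_v(c_w)=Q_{q'}(c_w)$, where $q'$ is $q$ or a child of $q$. This value is at most $((\frac12+\delta)^2+\delta)r_q^2\le r_q^2$. ∎

**The convex functions.** For a node $v$, put
$$A=\psi_v/H-s,\qquad A'=\kappa(V_v+s),\qquad W=\kappa V_v,$$
and define the smoothed maximum
$$h_v=\max_{0\le p\le1}\big\{pA+(1-p)A'+p(1-p)W\big\}.\tag{3}$$
Let $p_*=\kappa/(1+\kappa)$. For a leaf $w$, define $h_w^*$ in the same way as $h_w$, with $\psi_w$ replaced by
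$$\psi_w^*=\psi_w-(1-\delta p_*)\lambda^2r_w^2\chi_w .$$
The total coefficient of $\chi_w$ in $\psi_w^*$ has size at most $r_w^2$. So Lemma 4(a) holds for $\psi_w^*$, with minimum value $\delta p_*\lambda^2r_w^2$.

**Lemma 5.** *There is $K=C/\lambda^2\geq1$ such that, for all nodes $v$ and leaves $w$:*

*(a) $h_v$ is convex on $\mathbb R^d$ with $Kr_v^{-2}$-Lipschitz gradient. The same holds for $h_w^*$, with constant $Kr_w^{-2}$.*

*(b) $\nabla h_v(x_w)=-\nabla s(x_w)$, which does not depend on $v$.*

*(c) $\nabla h_w^*(x_w)=0$, and $h_w^*(x)-h_w^*(x_w)\ge\frac\kappa8\|x-x_w\|^2$ for $x\in\Omega$.*

**Proof.** (a) By Lemma 4, the functions $A$, $A'$ and $W$ are convex, with Hessians of norm at most $2$. So (3) is a maximum of convex functions. Since $W>0$, its unique maximizer $p$ is the projection of $\frac12+\frac{A-A'}{2W}$ onto $[0,1]$, and
$$\nabla h_v=p\nabla A+(1-p)\nabla A'+p(1-p)\nabla W.\tag{4}$$
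This map is locally Lipschitz. With $\omega=\nabla A-\nabla A'+(1-2p)\nabla W$, its derivative is almost everywhere
$$p\nabla^2A+(1-p)\nabla^2A'+p(1-p)\nabla^2W+\mathbf 1_{\{0<p<1\}}\frac{\omega\omega^\top}{2W}.$$
Lemma 4 gives $\|\omega\|\le C(1+\|u-c_v\|)$ and $W\ge\kappa\delta r_v^2(1+\|u-c_v\|^2)$. The Lipschitz bound follows. The same argument applies to $h_w^*$.

(b) At $x_w$, Lemma 4(c) gives $A=2\kappa r_q^2$ and $A'=W\le\kappa r_q^2$. Hence $p=1$. Since $\nabla\psi_v(c_w)=0$, equation (4) gives the claim.

(c) Put $W_0=\kappa\delta r_w^2$. For $h_w^*$ at $x_w$ we have $A'=W=W_0$ and $A=2p_*W_0$. So $p=p_*$ and $h_w^*(x_w)=W_0(1+p_*^2)$. The gradients of $\psi_w^*$ and $V_w$ vanish at $c_w$. By (4),
$$\nabla h_w^*(x_w)=\big(-p_*+(1-p_*)\kappa\big)\nabla s(x_w)=0.$$

For $x\in\Omega$ we have $|s|\le1$, so $p=p_*(1-s)$ lies in $[0,1/2]$. It satisfies $-p+(1-p)\kappa=\kappa s$. Insert this $p$ in (3), and use the lower bounds on $\psi_w^*$ and $V_w$:
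$$h_w^*(x)\ge W_0\big(1+p_*^2-p_*^2s^2\big)+\kappa s^2+(1-p^2)\frac\kappa2\|u-c_w\|^2 .$$
The right side is at least $h_w^*(x_w)+\frac{3\kappa}8(s^2+\|u-c_w\|^2)$. Finally, $|z-\|c_w\|^2/2|\le|s|+\frac12\|u-c_w\|$. Hence $\|x-x_w\|^2\le2(s^2+\|u-c_w\|^2)$. ∎

**The instances.** Let $\Delta_v=h_v-h_{v^-}$ for $v\neq\emptyset$. This function vanishes for $u\notin U_{v^-}$. By Lemma 5(a), it is a difference of two convex functions with $Kr_v^{-2}$-Lipschitz gradients, so its gradient is $Kr_v^{-2}$-Lipschitz. By Lemma 5(b), its gradient vanishes at every $x_w$.

Set
$$a=\frac{128\,\epsilon}{\kappa\lambda^2},\qquad b=\frac12\sqrt{\min\{\rho\epsilon,1\}},\qquad\pi_j=\frac{aBK}{b}\Big(\frac2{\lambda^2}\Big)^j .$$
Let $J$ be the largest integer with $\pi_J\le1/2$. Our parameter choices will give $J\ge1$.

The instance indexed by a leaf $w$ has samples $\xi=(\xi^v)_{v\ne\emptyset}$ made of independent signs. We take $\mathbb E\xi^v=\pi_{|v|}$ if $v\preceq w$, and $\mathbb E\xi^v=0$ otherwise. Its loss is
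$$F_w(x,\xi)=F^\circ(x,\xi)+a\,(h_w^*-h_w)(x),\qquad F^\circ(x,\xi)=a\,h_\emptyset(x)+a\sum_{v\ne\emptyset}\frac{\xi^v}{\pi_{|v|}}\Delta_v(x).$$

**Lemma 6.** *Each instance has risk $f=ah_w^*$ and satisfies Assumptions 1–4 with $x^*=x_w$.*

**Proof.** In expectation the sum telescopes along the prefixes of $w$, so $f=ah_w^*$. By Lemma 5, $f$ is convex and is minimized at $x_w$.

Near any point, at most $B$ functions $\Delta_v$ of each depth are nonzero. So the random sum has a gradient with Lipschitz constant at most
$$\sum_{j=1}^J\frac{aBK\lambda^{-2j}}{\pi_j}=b\sum_{j=1}^J2^{-j}\le b.$$
The other terms contribute at most $2aK\lambda^{-2J}=2b\pi_J2^{-J}/B\le b$. Thus $\nabla F_w(\cdot,\xi)$ is $2b$-Lipschitz, and $2b\le1$.

By Lemma 5(b) and (c), $\nabla F_w(x_w,\xi)=0$ for every $\xi$. For $x\in\Omega$, Lemma 5(c) then gives
$$\|\nabla F_w(x,\xi)\|^2\le4b^2\|x-x_w\|^2\le\frac{32b^2}{a\kappa}[f(x)-f^*]\le2\rho[f(x)-f^*].\qquad∎$$

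**Lemma 7.** *Let $\Sigma=\sum_{j=1}^{J+1}B^{1-j}\pi_j^2$. An algorithm that makes at most $N\le1/(32\Sigma)$ calls has expected error at least $2\epsilon$ on some instance.*

**Proof.** Run the algorithm against $F^\circ$, extending it arbitrarily to any unexpected answers while keeping its budget. On the call $(x,i)$, also reveal the signs $\xi_i^v$ with $u\in U_{v^-}$. These signs determine the answer, and at most $B$ of them have any given depth. Let $\mathbb P_w$ be the law of the run when the signs follow instance $w$, and let $\mathbb P_0$ be its law when all signs are fair.

Let $\mathcal E_w$ be the event that some query has $u\in U_w$, or that $\|\hat x-x_w\|\le\lambda/2$. The functions $F_w$ and $F^\circ$ agree near every point with $u\notin U_w$. So on the true instance $w$, the probability that $\|\hat x-x_w\|\le\lambda/2$ is at most $\mathbb P_w(\mathcal E_w)$.

Each query meets at most one leaf ball. Leaves with different first letters satisfy $\|x_w-x_{w'}\|>\lambda$. Writing $\operatorname{avg}_w$ for the uniform average over leaves, we get
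$$\operatorname{avg}_w\mathbb P_0(\mathcal E_w)\le NB^{-J}+\frac1B\le4N\Sigma+\frac18\le\frac14,$$
where the second inequality uses $\pi_{J+1}>1/2$.

Let $n_v$ be the number of indices $i$ for which $\xi_i^v$ is revealed. Then $\sum_{|v|=j}n_v\le BN$. A newly revealed sign is independent of the past. The relative entropy of a fair sign with respect to a sign of mean $\pi\le1/2$ is $-\frac12\log(1-\pi^2)\le\pi^2$. The chain rule therefore gives
$$\operatorname{avg}_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\sum_{j=1}^J\pi_j^2B^{-j}\sum_{|v|=j}\mathbb E_0n_v\le N\Sigma\le\frac1{32}.$$
By Pinsker's and Jensen's inequalities, $\operatorname{avg}_w\mathbb P_w(\mathcal E_w)\le\frac14+\frac18<\frac12$.

So on some instance, $\|\hat x-x_w\|>\lambda/2$ with probability at least $1/2$. On that event, Lemma 5(c) shows that the error is at least $a\kappa\lambda^2/32=4\epsilon$. ∎

**Proof of Theorem 2.** We have $\epsilon^2/b^2=4/M$ and $M\ge1/\epsilon$. From the definitions,
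$$\Sigma=B\pi_0^2\sum_{j=1}^{J+1}\Big(\frac4{B\lambda^4}\Big)^j,\qquad\epsilon\le\pi_0\le\frac{CB}{\lambda^6\sqrt M}.\tag{5}$$

(a) Let $B=\lceil8\lambda^{-4}\rceil$, where $\lambda$ is an absolute constant so small that (2) holds with $k=5$. For small $\epsilon$ we have $\pi_1\le1/2$, so $J\ge1$. The sum in (5) is at most $1$, so $\Sigma\le C/M$. Lemmas 6 and 7 give the claim.

(b) Let $\lambda=\exp(-\sqrt{\log(1/\epsilon)})$ and $B=\lceil(\delta/2\lambda)^4\rceil$. For small $\epsilon$ we have $\lambda\le1/8$, $B\ge8$ and $\pi_1\le C\lambda^{-12}\sqrt\epsilon\le1/2$.

From $\pi_0\ge\epsilon$ we get $\lambda^{-2J}\le1/\epsilon$, so $J\le\sqrt{\log(1/\epsilon)}$. The ratio $4/(B\lambda^4)$ is at most the absolute constant $64/\delta^4$. Hence (5) gives $\Sigma\le M^{-1}\exp(C\sqrt{\log(1/\epsilon)})$, and Lemmas 6 and 7 apply again. ∎

For $d=4$, take $\rho=1/\epsilon$, the same $\lambda$ as in (b), and $B=\lceil(\delta/2\lambda)^3\rceil$. The ratio is now at most $C/\lambda$, and $\lambda^{-J}\le\epsilon^{-1/2}$. So $\Sigma\le\epsilon^{3/2-o(1)}$, which proves the lower bound quoted in Section 4.

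## B Proof of Theorem 3

Let $\sigma(x)^2=\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2$. Centering does not increase the $L^2$ norm, so Assumption 2 makes $\sigma$ a $1$-Lipschitz function. Assumption 3 says that $\sigma(x^*)=0$.

Write $\phi_\mu=f_\mu-f^*$. We use the following standard facts. The function $\phi_\mu$ is convex and $\mu$-smooth on $\mathbb R^d$, attains its minimum $0$ at $x^*$, and is nondecreasing in $\mu$. Also $g_\mu(y)=\mu(y-P)$, where $P$ is the minimizer defining $f_\mu(y)$. Consequently, for $y\in\Omega$,
$$\phi_\mu(y)\le\frac\mu2\|y-x^*\|^2,\qquad\|g_\mu(y)\|^2\le2\mu\,\phi_\mu(y),\qquad\phi_\mu(y)\le\|g_\mu(y)\|\le\mu.\tag{6}$$

Below, $\epsilon$ is the input of Algorithm 1, taken small enough that $\tau^{12}\le1/2$. We always have $\mu\in[\epsilon,1]$ and $\theta\in[\epsilon,1/2]$.

**The subroutines.** $\mathrm{Prox}(y,\mu,\theta)$ uses $\beta_t=8/\mu+\mu t/2$ and $\eta=\theta^2\epsilon^2/(200\mu)$. Let $n$ be the least integer with $n/(1+\log(1+n))\ge800/(\mu\theta)^2$.

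Starting from $x_0=y$, for $t=1,\dots,n$ it computes $G_t=\nabla F(x_{t-1},\xi_t)+\mu(x_{t-1}-y)$ with a fresh sample. It then finds $x_t\in\Omega$ such that
$$\langle G_t+\beta_t(x_t-x_{t-1}),\,x_t-x\rangle\le\eta\quad\text{for all }x\in\Omega.\tag{7}$$
A projection gives such a point, and so does the inexact conditional gradient routine of [1, 2]. The output is $\bar x=\frac1n\sum_{t=1}^nx_t$.

$\mathrm{Est}(y,\mu,\theta)$ computes $\mu(y-\bar x)$ for $\Theta(\log(1/\epsilon))$ independent runs of Prox. Among balls centered at these vectors, it finds a smallest one containing more than half of them, and returns its center. This selection rule goes back to [11].

**Lemma 8.** *Let $y\in\Omega$ and $g=g_\mu(y)$.*

*(a) The output of $\mathrm{Prox}(y,\mu,\theta)$ satisfies*
$$\mathbb E\Big[f(\bar x)+\frac\mu2\|\bar x-y\|^2\Big]-f_\mu(y)\le\frac{\theta^2}{100\mu}\big(\|g\|+\max\{\epsilon,\mu\sigma(y)\}\big)^2 .$$

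*(b) If $\mu\sigma(y)\le\epsilon$, then with probability at least $1-\epsilon^4$, the output $\hat g$ of $\mathrm{Est}(y,\mu,\theta)$ satisfies*
$$\|\hat g-g\|\le\theta(\|g\|+\epsilon).\tag{8}$$

**Proof.** (a) The function $\Phi=f+\frac\mu2\|\cdot-y\|^2$ is $2$-smooth and $\mu$-strongly convex on $\Omega$, with minimizer $P$. Put $\zeta_t=G_t-\nabla\Phi(x_{t-1})$. Smoothness, strong convexity and (7) at $x=P$ give
$$\begin{aligned}\Phi(x_t)-\Phi(P)\le{}&\frac{\beta_t-\mu}2\|x_{t-1}-P\|^2-\frac{\beta_t}2\|x_t-P\|^2+\eta\\&-\Big(\frac{\beta_t}2-1\Big)\|x_t-x_{t-1}\|^2-\langle\zeta_t,x_t-P\rangle .\end{aligned}$$
Since $\beta_t\ge4$, Young's inequality bounds the second line by $\|\zeta_t\|^2/\beta_t-\langle\zeta_t,x_{t-1}-P\rangle$. The last inner product has mean zero.

Let $R_t=\mathbb E\|x_t-P\|^2$. Then $\mathbb E\|\zeta_t\|^2\le2\sigma(P)^2+2R_{t-1}$, and $2/\beta_t\le\mu/4$. Therefore
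$$\mathbb E\Phi(x_t)-\Phi(P)\le\frac{\beta_{t-1}}2R_{t-1}-\frac{\beta_t}2R_t+\frac{2\sigma(P)^2}{\beta_t}+\eta .$$
Summing over $t$ and using convexity,
$$\mathbb E\Phi(\bar x)-\Phi(P)\le\frac4{\mu n}\big(R_0+\sigma(P)^2\log(1+n)\big)+\eta .$$
Now substitute $R_0=\|g\|^2/\mu^2$, the bound $\sigma(P)\le\sigma(y)+\|g\|/\mu$, and the values of $n$ and $\eta$.

(b) Put $r=\theta(\|g\|+\epsilon)$. By (a) and strong convexity, $\mathbb E\|\mu(y-\bar x)-g\|^2\le r^2/50$. So each run is within $r/3$ of $g$ with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half of the runs with probability at least $1-\epsilon^4$. The selected ball then has radius at most $2r/3$ and contains one of these runs. ∎

Since $\theta\le1/2$, inequality (8) implies
$$\|g\|\le2\|\hat g\|+\epsilon,\qquad\|\hat g\|\le\tfrac32\|g\|+\tfrac12\epsilon.\tag{9}$$

The next lemma is where the dimension is decisive.

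**Lemma 9.** *Let $d\le4$, and let $Y\subset\Omega$ have $\mathcal O(\epsilon^{-2})$ points. For any fixed unit vectors $(n_q)_{q\in Y}$, Algorithm 2 marks all of $Y$ within $C\theta^{-3}\log(1/\epsilon)$ rounds, with probability at least $1-\epsilon$.*

**Proof.** Join two distinct points of $Y$ by an edge if either covers the other. If $q$ and $y$ are not joined, then for $t,t'\in[1/2,1]$,
$$\begin{aligned}\|q+tn_q-y-t'n_y\|^2&\ge\|q-y\|^2+2t\langle n_q,q-y\rangle+2t'\langle n_y,y-q\rangle\\&>\|q-y\|^2+2(t+t')\Big(\theta^2-\frac14\|q-y\|^2\Big)\ \ge\ 2\theta^2 .\end{aligned}$$
So for an independent set, the segments $\{q+tn_q:\frac12\le t\le1\}$ have disjoint $\theta/2$-neighborhoods. These neighborhoods have volume at least $\theta^{d-1}/C$ each, and lie in one ball of radius $3$. The independence number is therefore at most $\alpha=C\theta^{-3}$.

Suppose that $m$ points are unmarked. By Turán's theorem, the graph they induce has average degree at least $m/\alpha-1$. Each point covers itself, and each edge gives at least one ordered covering pair. So a uniform pick marks, in expectation, at least $1+\frac12(m/\alpha-1)\ge m/(2\alpha)$ new points.

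After $k$ rounds, the expected number of unmarked points is at most $|Y|e^{-k/(2\alpha)}$. Markov's inequality completes the proof. ∎

**Lemma 10.** *Suppose that $\hat g_q$ satisfies (8), that $\|\hat g_q\|\ge\epsilon$, and that $q$ covers $y$. Then*
$$\phi_\mu(q)\le\phi_\mu(y)+51\,\theta^2\|g_\mu(q)\|,\tag{10}$$
$$\phi_\mu(q)\le2\phi_\mu(y)+5202\,\mu\theta^4.\tag{11}$$

**Proof.** By (8) and (9), $\|\hat g_q-g_\mu(q)\|\le4\theta\|\hat g_q\|$ and $\|\hat g_q\|\le3\|g_\mu(q)\|$. Put $r=\|q-y\|$. Convexity and the covering condition give
$$\phi_\mu(q)-\phi_\mu(y)\le\langle g_\mu(q),q-y\rangle\le\|\hat g_q\|\Big(\theta^2-\frac{r^2}4+4\theta r\Big)\le17\theta^2\|\hat g_q\| .$$
This proves (10). By (6) and Young's inequality, the last term of (10) is at most $\frac12\phi_\mu(q)+51^2\mu\theta^4$. This proves (11). ∎

**Proof of Theorem 3.**

*Oracle calls.* The round limits give $|Y_1|=\tilde{\mathcal O}(\tau^{-60})$ and $|Y_3|=\tilde{\mathcal O}(\tau^{-36})$. Up to constants and logarithms, the steps cost the following.

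| Step | Points | SFO calls per point |
|---|---|---|
| 1 | $\tau^{-212}$ | $\tau^{-106}$ |
| 2 | $\tau^{-60}$ | $\tau^{-258}$ |
| 3 | $\tau^{-60}$ | $\tau^{-258}$ |
| 4 | $\tau^{-36}$ | $\tau^{-282}$ |
| 5 | $\tau^{-36}$ | $\tau^{-282}$ |

The final call to Prox costs $\tilde{\mathcal O}(\tau^{-282})$. The total is $\tilde{\mathcal O}(\tau^{-318})=\tilde{\mathcal O}(\epsilon^{-53/27})$.

*The good event.* The variables averaged in Step 1 have mean $\sigma(y)^2$. They lie in $[0,2]$, because $\|\nabla F(y,\xi)-\nabla f(x^*)\|\le1$. By the multiplicative Chernoff bound, two statements hold with probability $1-\mathcal O(\epsilon)$:

- every net point with $\sigma(y)\le\tau^{53}/2$ is kept;
- every kept point has $\sigma(y)\le\tau^{53}$.

In particular, $Y_0$ contains a point $y_0$ with $\|y_0-x^*\|\le\tau^{53}/2$. Also $\mu_i\sigma(y)\le\tau^{162}=\epsilon$ for all $y\in Y_0$ and $i=1,2,3$.

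For each of Steps 2–5, we may regard the estimates at all points of $Y_0$ as drawn in advance, independently of the random picks. If an estimate is zero, let $n_q$ be any unit vector. There are $\mathcal O(\epsilon^{-2})$ estimates. By Lemmas 8(b) and 9, with probability $1-\mathcal O(\epsilon)$ they all satisfy (8), and each call to Cover marks its whole input unless the algorithm stops first. Call the intersection of these events the good event.

*On the good event, the stopping rule applies.* Suppose that it has not applied before Step 5. Then all estimates used so far have norm greater than $\epsilon$, so Lemma 10 applies to them.

By (6), $\phi_{\mu_1}(y_0)\le\tau^{215}$. Some $y_1\in Y_1$ covers $y_0$, so (11) gives
$$\phi_{\mu_2}(y_1)\le\phi_{\mu_1}(y_1)\le6000\,\tau^{189}.$$
By (6), $\|g_{\mu_2}(y_1)\|\le110\,\tau^{159}$. By (9), $y_1\in Y_2$, and every $y\in Y_2$ has $\|g_{\mu_2}(y)\|\le401\,\tau^{159}$.

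Some $y_3\in Y_3\subseteq Y_2$ covers $y_1$. By (10),
$$\phi_{\mu_3}(y_3)\le\phi_{\mu_2}(y_3)\le6000\,\tau^{189}+51\cdot401\,\tau^{183}\le3\cdot10^4\,\tau^{183}.$$
By (6), $\|g_{\mu_3}(y_3)\|\le245\,\tau^{162}=245\epsilon$. By (9), its estimate in Step 5 has norm at most $368\epsilon$. So the stopping rule applies.

*The output.* On the good event, the algorithm stops at a pair $(y,\mu)$ with $\mu\sigma(y)\le\epsilon$ and, by (9), $\|g_\mu(y)\|\le801\epsilon$. The final call to Prox uses fresh samples. By Lemma 8(a) and (6), its conditional expected error is at most
$$801\epsilon+\frac{(802\epsilon)^2}{400\mu}=\mathcal O(\epsilon),$$
since $\mu\ge\epsilon$.

Outside the good event, we still have $\phi_\mu(y)\le1/2$, and each of $\|g_\mu(y)\|$, $\mu\sigma(y)$ and $\epsilon$ is at most $\mu$. So Lemma 8(a) bounds the conditional expected error by $1$. This case has probability $\mathcal O(\epsilon)$.

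The expected error is therefore $\mathcal O(\epsilon)$. Dividing the input by an absolute constant proves the theorem. ∎

## C Proof of Proposition 1

Draw $\xi_0,\dots,\xi_n$, where $n=\lceil(d+1)\epsilon^{-1}\log(3/\epsilon)\rceil$. Output a point $\hat x\in\Omega$ at which all $n+1$ sampled gradients coincide and
$$\langle\nabla F(\hat x,\xi_0),\hat x-x\rangle\le0\quad\text{for all }x\in\Omega.$$
Almost surely such a point exists, because $x^*$ is one.

Condition on $\xi_0$, and let $Z(x,\xi)=\|\nabla F(x,\xi)-\nabla F(x,\xi_0)\|$. On $\Omega$, this function is at most $2$ and is $2$-Lipschitz in $x$. By convexity and the choice of $\hat x$,
$$f(\hat x)-f^*\le\langle\nabla f(\hat x)-\nabla F(\hat x,\xi_0),\,\hat x-x^*\rangle\le\mathbb E_\xi Z(\hat x,\xi)\le2 .$$

Fix an $\epsilon$-net of $\Omega$ with at most $(3/\epsilon)^d$ points. Call a net point $y$ bad if $\mathbb P_\xi(Z(y,\xi)>2\epsilon)>\epsilon$. With probability at least $1-(3/\epsilon)^de^{-\epsilon n}\ge1-\epsilon$, every bad point has $Z(y,\xi_i)>2\epsilon$ for some $i$.

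The net point $y$ nearest to $\hat x$ has $Z(y,\xi_i)\le2\epsilon$ for all $i$. On the event above it is therefore not bad, and
$$\mathbb E_\xi Z(\hat x,\xi)\le2\epsilon+\mathbb E_\xi Z(y,\xi)\le6\epsilon.$$
The expected error is thus at most $8\epsilon$. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. ∎
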